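# Auctioning Random Generation over Meshed Networks: Tight Deficit Bounds under a Penalty for Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dakhil and Gupta showed that a renewable generator who compensates its buyers for shortfalls can run an auction that is efficient, truthful, individually rational and budget balanced, assuming unlimited transmission. We determine how far this extends under DC power flow with line limits. With $N$ buyers, at most $r$ independent loops and at most $m$ nonzero generation levels, the worst-case ratio of unavoidable deficit to optimal welfare is exactly $\min\{N-1,rm\}$. Radial networks need no deficit, and neither does deterministic generation. For every generation distribution with a positive density on $(0,\infty)$ and every $N\ge6$, we construct two-loop markets in which the ratio is at least $N-5-\varepsilon$. We also construct two-loop markets in which every Bayesian incentive compatible, individually rational, budget balanced mechanism obtains an exponentially small fraction of the optimal welfare. These are worst-case constructions, with weak lines and widely spread parameters.

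## I. Introduction

A wind farm that sells in the day ahead market cannot be sure of delivering. Dakhil and Gupta [1] address this with contracts under which each load serving entity (LSE) receives a known penalty for every undelivered unit. A stochastic program selects the contracts, and Myerson's rule prices them. The auction is efficient, truthful in dominant strategies and individually rational. Under conditions on the bids and the distribution, it also earns the generator a positive expected profit. The analysis assumes that the grid can carry any allocation.

We ask whether any mechanism keeps these four properties when that assumption is dropped. There is reason to hope so. Only buyers hold private information, and we show that neither loops nor randomness can cause a deficit alone.

Together, however, they can cause the largest deficit possible. Two loads on opposite sides of a weak line must be served in proportion, which makes them complements. A contract is signed once, but the partner that an LSE needs can change with the realized generation. Each loop can therefore tie in one more LSE at every generation level. We prove that this count is exact. We then show that, for any distribution admitted in [1], two loops suffice to turn the sale into a public project.

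### A. Prior Work

Three lines of research are relevant.

*Selling random generation:* The closest works are [1] and the auction of Dahlin and Jain [2], which allows private shortfall costs for LSEs with unit demand. Neither includes a network. Reference [2] does not pursue budget balance and lists transmission constraints as future work.

*Truthful mechanisms on power networks:* Loop flow externalities are classical [3]. The Vickrey-Clarke-Groves (VCG) mechanism is applied to networked markets in [4]. Karaca et al. [5] show that it is coalition-proof for convex bids and polymatroid-type constraints, and note that power flow constraints need not be of this type. Its budget imbalance is studied for exchanges in [6] and for a two-stage stochastic market in [7]. Those markets have strategic sellers, and with strategic traders on both sides a deficit can arise without any network [8]. We know of no earlier tight deficit bound in terms of loops and generation levels.

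*Information rents and public projects:* The formula for the least deficit, Lemma 1 below, is standard [9], [10]. Yenmez [11] recently used it to obtain sharp budget bounds for buyer-seller matching networks, which involve neither power flow nor recourse. The failure of voluntary financing for large public projects is due to Rob [12] and to Mailath and Postlewaite [13]. Norman [14] treats projects with exclusion. The last step in our welfare bound is a calculation of their kind. Our contribution there is to realize such a project with one generator and two loops. Our upper bound adapts the idea of sign-preserving decomposition [15].

### B. Organization of the Paper

Section II adds the network to the model of [1]. Section III determines the worst-case deficit. Section IV treats a prescribed distribution and mechanisms that give up efficiency. Section V works through an example, and Section VI concludes. The longer proofs are in the appendices.

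## II. Problem Formulation

A generator with random output $w\ge0$, whose distribution function is $F$, sells to $N$ LSEs. LSE $i$ has a known penalty $\pi_i>0$ and a private value $c_i\in[0,\pi_i)$ per contracted unit. A value above the penalty would make welfare unbounded.

The participants are located at the buses of a connected network. Line $e$ has reactance $\xi_e>0$ and capacity $K_e\in(0,\infty]$. The number of independent loops is
$$r=\#\text{lines}-\#\text{buses}+1,$$
and the network is *radial* if $r=0$. When the LSEs withdraw $d\in\mathbb R^N$ and the generator injects $\mathbf 1\cdot d$, the flows $\phi_e(d)$ follow the lossless DC model. That is, power is conserved at each bus, and the signed sum of $\xi_e\phi_e$ around each cycle is zero. These laws determine $\phi(d)$ uniquely, and it is linear in $d$. A *market* consists of the network, the locations, the penalties and $F$.

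A *plan* consists of contracts $x\in\mathbb R^N_+$ and deliveries $d(w)$ such that
$$0\le d(w)\le x,\qquad \mathbf 1\cdot d(w)\le w,\qquad |\phi_e(d(w))|\le K_e\ \text{ for all }e. \tag{1}$$
As in [1], excess generation is discarded for free, and no LSE receives more than its contract. The expected compensation of a plan is $V=\mathbb E[\pi\cdot(x-d(w))]$, and its welfare is $c\cdot x-V$. Let $W(c)$ be the largest welfare of any plan. With infinite capacities, this is the program solved in [1].

Let $Q(x,w)$ be the least compensation allowed by (1). By linear programming duality, $Q$ is a maximum of finitely many affine functions, so it is Lipschitz. Moreover,
$$\mathbb E\,Q(x,w)\ge\pi\cdot x-(\max_i\pi_i)\,\mathbb E\min\{w,\mathbf 1\cdot x\}=\pi\cdot x-o(\|x\|).$$
Since $c_i<\pi_i$, an optimal plan exists.

### A. Key Questions for the Network Auction

A mechanism maps bids to a plan and payments $p$. LSE $i$ obtains $U_i=c_ix_i-p_i$, and the generator's expected profit is $U_0=\sum_ip_i-V$.

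**Definition 1.** A mechanism is *admissible* if it has three properties:

1. It is efficient: it always selects an optimal plan.
2. Truthful bidding is a dominant strategy.
3. It is individually rational: a truthful LSE always has $U_i\ge0$.

It is *budget balanced* if $U_0\ge0$ for all bids.

We ask how much money an admissible mechanism must lose, and how much welfare must be sacrificed to avoid the loss.

### B. Solution Approach

Define the *least deficit*
$$D(c)=\sum_{i=1}^N\big[W(c)-W(0,c_{-i})\big]-W(c). \tag{2}$$

**Lemma 1.** *Every admissible mechanism satisfies $U_0(c)\le-D(c)$. An efficient allocation with the Myerson payments $p_i=c_ix_i-W(c)+W(0,c_{-i})$ is admissible and attains equality.*

*Proof:* See Appendix A. ∎

The payment rule of [1] is therefore the best available, and it remains to study $D$. Note that an LSE bidding zero stays in the market and may still be contracted to relieve congestion.

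Our constructions measure LSE $i$ in *blocks* of $a_i$ units. We write
$$u_i=x_i/a_i,\qquad z_i=d_i/a_i,\qquad v_i=a_ic_i,\qquad b_i=a_i\pi_i$$
for its contract, delivery, value and penalty in these units.

## III. The Worst-Case Deficit

**Theorem 2.** *Fix $N,m\ge1$ and $r\ge0$. Over all markets with $N$ LSEs, at most $r$ loops and generation taking at most $m$ nonzero values, and over all bids with $W(c)>0$,*
$$\sup\frac{D(c)}{W(c)}=\min\{N-1,\ rm\}.$$

The next two subsections prove the two inequalities.

### A. The Upper Bound

Since $W\ge0$, equation (2) gives $D\le(N-1)W$ in every market. The bound $rm$ rests on the following decomposition.

**Lemma 3.** *Suppose that the network has $r$ loops and that $w$ takes at most $m$ nonzero values. Then every plan is a finite sum of plans, each contracting with at most $rm+1$ LSEs, such that every subcollection also sums to a plan.*

*Proof:* See Appendix B. ∎

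Apply the lemma to an optimal plan, and let $\omega_k$ be the welfare of piece $k$. Welfare is linear in the plan, so $\sum_k\omega_k=W(c)$. Each $\omega_k$ is nonnegative, since otherwise deleting that piece would improve the plan.

Deleting all pieces that involve LSE $i$ leaves a plan whose welfare does not depend on $c_i$. Hence
$$W(c)-W(0,c_{-i})\le\sum_{k\text{ involving }i}\omega_k .$$
Summing over $i$ counts each piece at most $rm+1$ times. This gives $D(c)\le rm\,W(c)$.

The next result also covers distributions with infinitely many values.

**Theorem 4.**

1. *If the network is radial, or if $w$ is constant, then $D(c)\le0$ for all $c$. The mechanism of Lemma 1 is then budget balanced.*
2. *If $r\ge1$ and $w\in\{0\}\cup[\underline w,\Gamma\underline w]$ for some $\underline w>0$, then*
$$D(c)\le\big(r+2\sqrt{rN\ln\Gamma}\big)\,W(c).$$

*Proof:* See Appendix C. ∎

Part 1 extends the budget balance of [1] to all radial networks, with no condition on $F$ and no ordering condition on the bids. Part 2 shows that, for fixed $r$, a ratio linear in $N$ requires nonzero generation to span an exponentially wide range.

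### B. A Matching Construction

All our networks are built from one component. A *bundle with tolerance $\eta$* consists of two or more internally disjoint paths, called feeders, from a root bus to a common far bus with no load. Each feeder has total reactance 2. Loads are attached at *distances* $\ell\in(0,1]$, measured in reactance from the root. The last line of each feeder has capacity $\eta/4$, and all other lines are unlimited. A bundle with $\rho+1$ feeders has $\rho$ loops, and a bundle with two feeders is a ring.

**Lemma 5.** *Suppose that a bundle is supplied through its root. Let $Z_k=\sum_i\ell_id_i$, summed over the loads on feeder $k$. The line limits hold if all $Z_k$ are equal. Whenever they hold, $|Z_k-Z_{k'}|\le\eta$ for all $k,k'$.*

*Proof:* Let $h_k$ be the flow from feeder $k$ into the far bus. The cycle law makes $Z_k+2h_k$ independent of $k$, and conservation gives $\sum_kh_k=0$. Thus $h_k=(\bar Z-Z_k)/2$, where $\bar Z$ is the average of the $Z_k$. The limits are equivalent to $|Z_k-\bar Z|\le\eta/2$ for all $k$. ∎

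We place a single LSE on one feeder. At each generation level it needs a partner on every other feeder. Distant partners supply the counterflow with little energy. Nearer partners save more compensation, but can be used only when generation is high. The penalties can be chosen so that the sale is worthwhile only if every one of these LSEs has a positive value.

**Lemma 6.** *Let $1\le n\le rm$ and $\varepsilon>0$. There are a market with $n+1$ LSEs and at most $r$ loops, with $w$ uniform on zero and $m$ positive levels, and bids $c$ such that*
$$W(c)\ge\frac1{2(m+1)},\qquad W(0,c_{-i})\le\varepsilon\ \text{ for every }i.$$

*Proof:* See Appendix D. ∎

To complete Theorem 2, take $n=\min\{N-1,rm\}$. If $n\ge1$, use Lemma 6 and place any remaining LSEs at the generator's bus with value zero. They affect no line flow, so they change neither $W$ nor $D$. Then $D(c)\ge nW(c)-(n+1)\varepsilon$, and we let $\varepsilon\to0$. If $n=0$, a single bus with $w\equiv1$ and only one positive bid gives $D=0$. ∎

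The construction does not depend on atoms in the distribution.

**Theorem 7.** *For every $N\ge2$ and $\varepsilon>0$, there are a market on a single ring, whose generation has a positive density on $(0,\infty)$, and bids with $W(c)>0$ such that*
$$D(c)\ge(N-1-\varepsilon)\,W(c).$$
*The penalties are distinct, and $c_i/\pi_i$ strictly decreases as $\pi_i$ increases.*

*Proof:* See Appendix D. ∎

The last property is the condition on the ratios $c_i/\pi_i$ that [1] uses to establish a positive profit.

## IV. Markets with a Prescribed Generation Distribution

So far, the distribution was chosen to suit the construction. We now take it as given.

**Assumption 1.** $F(0)=0$, and $F(t)>0$ for all $t>0$.

Every distribution admitted in [1] satisfies this assumption, including the Weibull distribution.

Our network attaches a second ring to the first. The second ring acts as an adjustable load, and the width of its adjustment range is paid for in shortfall penalties. Different LSEs use this range at different generation levels, so a single payment serves all of them.

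**Lemma 8.** *Let $F$ satisfy Assumption 1, and let $n\ge1$, $C>1/5$ and $\varepsilon>0$. There is a two-loop market with distribution $F$, $n$ main LSEs and four auxiliary LSEs, together with block sizes, that has the following property. If the auxiliary LSEs have value zero and the main LSEs have values $v\in[0,1]^n$ per block, then*
$$\Big|\,W-\Big(\sum_{j=1}^nv_j-C\Big)^+\Big|\le\varepsilon. \tag{3}$$

*Proof:* See Appendix E. ∎

The expression $(\sum_jv_j-C)^+$ is the optimal welfare of a public project that costs $C$.

### A. The Deficit of Efficient Mechanisms

**Theorem 9.** *Let $F$ satisfy Assumption 1, and let $N\ge6$ and $\varepsilon>0$. There are a two-loop market with $N$ LSEs and distribution $F$, and bids with $W(c)>0$, at which every admissible mechanism loses at least $(N-5-\varepsilon)W(c)$.*

*Proof:* Apply Lemma 8 with $n=N-4$, $C=n-1$ and accuracy $\varepsilon'$, and set every $v_j=1$. Then $W(c)\ge1-\varepsilon'$, while $W(0,c_{-j})\le\varepsilon'$ for each main LSE. The auxiliary LSEs contribute zero to the sum in (2). Hence $D(c)\ge(n-1)W(c)-n\varepsilon'$. Take $\varepsilon'$ small and apply Lemma 1. ∎

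Since $D\le(N-1)W$ always holds, this ratio is within an additive 4 of the largest possible, for each such $F$.

### B. The Welfare of Budget Balanced Mechanisms

We now drop efficiency and weaken the other three requirements. Suppose that the values are drawn from a known prior.

**Definition 2.** A possibly randomized mechanism, with finite expected contracts and payments, is *self-financing* if it has three properties:

1. Truthful bidding is a Bayesian equilibrium.
2. Each LSE has nonnegative expected utility given its own value.
3. $\mathbb E[U_0]\ge0$, where the expectation includes the values.

**Theorem 10.** *Let $F$ satisfy Assumption 1, and let $n=N-4\ge2$. Suppose that four LSEs are known to have value zero, and that the others have independent values per block, uniform on $[0,1]$. Each statement below holds in some two-loop market with distribution $F$ and suitable block sizes.*

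1. *Every self-financing mechanism has expected welfare at most $n2^{1-n}\,\mathbb E[W]$, and $\mathbb E[W]>0$.*
2. *Every self-financing mechanism has expected welfare at most $7e^{-n/72}$, although $\mathbb E[W]\ge n/13$.*

*Proof:* See Appendix F. ∎

Part 1 has the faster decay. Part 2 shows that the collapse also occurs when the optimal welfare is a constant fraction of the total value of one block per LSE.

## V. Numerical Example

The basic effect appears with moderate parameters. Take a triangle with equal reactances, with the generator at one bus and one LSE at each of the others. The line between the LSEs has capacity 10 MW, and the other lines are unlimited. The resulting constraint is $|d_1-d_2|\le30$.

Let $w=200$ MW with probability $3/4$, and $w=0$ otherwise. Let $c_i=15$ and $\pi_i=40$ for both LSEs. A contracted unit that is delivered whenever $w>0$ yields $15-10=5$, so $W=1000$.

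If LSE 1 bids zero, each unit contracted to it loses 10 and makes room for a gain of only 5. The best plan then sells 30 MW to LSE 2, giving $W(0,c_2)=150$. The table compares this market with two variants.

| Market | $W(c)$ | $W(0,c_{-i})$ | Best admissible profit |
|---|---|---|---|
| Triangle, random generation | 1000 | 150 | $-700$ |
| Weak line removed, random generation | 1000 | 1000 | $1000$ |
| Triangle, $w\equiv200$ | 3000 | 1725 | $450$ |

Removing either the loop or the randomness restores budget balance.

## VI. Conclusion

The guarantees of the shortfall penalty auction extend to every radial network. On meshed networks they cannot be retained in general. The worst-case deficit is $\min\{N-1,rm\}$ times the welfare, and avoiding a deficit can cost almost all of the welfare.

Our examples use weak lines and widely spread reactances and penalties, so they do not predict the deficit on a typical grid. One question remains open. A single loop suffices for a linear deficit under a suitably chosen density, and two loops suffice under every distribution satisfying Assumption 1. We do not know whether a single loop suffices under the Weibull distribution.

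## Appendix A: Proof of Lemma 1

Fix $c_{-i}$. Let $x_i(t)$, $U_i(t)$ and $W(t)$ denote the contract, truthful utility and optimal welfare when $c_i=t$. Truthfulness is equivalent to
$$U_i(t')\ge U_i(t)+(t'-t)x_i(t)\quad\text{for all }t,t'.$$
Efficiency gives the same inequality with $W$ in place of $U_i$. Both functions are therefore convex with subgradient $x_i$, and
$$U_i(c_i)-U_i(0)=\int_0^{c_i}x_i(t)\,dt=W(c_i)-W(0).$$
Since $U_i(0)\ge0$ and $U_0=W-\sum_iU_i$, we get $U_0\le-D$.

The stated payments give $U_i(t)=W(t)-W(0)\ge0$. This function satisfies the truthfulness inequality and yields $U_0=-D$. ∎

## Appendix B: Proof of Lemma 3

Nothing is delivered when $w=0$, so a plan is a vector $P=(x,d^1,\dots,d^m)$. Let $\mathcal C$ be the set of vectors $(\hat x,\hat d^1,\dots,\hat d^m)$ such that, for every level $s$ and line $e$:

- $0\le\hat d^s\le\hat x$;
- $\phi_e(\hat d^s)\,\phi_e(d^s)\ge0$;
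- $\phi_e(\hat d^s)=0$ whenever $\phi_e(d^s)=0$.

This is a polyhedral cone in the nonnegative orthant, and it contains $P$. Hence $P$ is a finite sum of vectors on extreme rays of $\mathcal C$. The summands have nonnegative deliveries, and their flows never oppose each other. Every subcollection therefore sums to a vector satisfying (1).

Let $\hat P$ span an extreme ray, and let $S=\{i:\hat x_i>0\}$. We must show that $|S|\le rm+1$. For $\tau\in\mathbb R^S$, let $\tau\hat P$ be obtained by multiplying all coordinates of LSE $i$ by $\tau_i$.

Fix a level $s$, and let $H_s$ be the set of lines with $\phi_e(\hat d^s)\ne0$. Every bus with a positive withdrawal is connected to the generator through $H_s$, since otherwise its component would consume power with no inflow. Take a spanning tree of the generator's component in $H_s$, and extend it to a spanning tree $T_s$ of the network.

Route the withdrawals $\tau\hat d^s$ from the generator along $T_s$. This flow is linear in $\tau$, conserves power, and vanishes outside $H_s$. It equals $\phi(\tau\hat d^s)$ if it obeys the cycle law on the $r$ fundamental cycles of $T_s$. This requirement consists of $r$ homogeneous linear equations in $\tau$.

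Imposing these equations at all levels leaves a subspace $L\subseteq\mathbb R^S$ of dimension at least $|S|-rm$. For $\tau\in L$ and small $\sigma>0$, both vectors $\hat P\pm\sigma\tau\hat P$ lie in $\mathcal C$. Indeed, the factors $1\pm\sigma\tau_i$ are positive, flows on $H_s$ keep their signs, and all other flows remain zero.

Extremality now forces $\tau\hat P$ to be a multiple of $\hat P$, so $\tau$ is constant on $S$. Thus $|S|-rm\le\dim L\le1$. ∎

## Appendix C: Proof of Theorem 4

*Part 1.* In a radial network, each line carries the sum of the withdrawals beyond it. Removing LSE $i$ from an optimal plan therefore leaves a plan, and
$$W(c)-W(0,c_{-i})\le c_ix_i-\pi_i\,\mathbb E[x_i-d_i].$$
The right sides sum to $W(c)$, so $D\le0$.

If $w$ is constant, an optimal plan has $x=d$, because $c_i<\pi_i$. Keeping this plan gives $W(c)-W(0,c_{-i})\le c_ix_i$. These bounds again sum to $W(c)$.

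*Part 2.* The case $\Gamma=1$ is the upper bound of Section III-A with $m=1$. For $\Gamma>1$, put $m=\lceil\sqrt{N\ln\Gamma/r}\,\rceil$ and $\lambda=\Gamma^{1/m}$. Round each nonzero $w$ down to one of the levels $\underline w\lambda^k$, $0\le k<m$. The result $w'$ satisfies $w/\lambda\le w'\le w$.

Let $W'$ be the optimal welfare under $w'$. The function $Q$ is nonincreasing in $w$, and scaling a delivery shows that $Q(x/\lambda,w/\lambda)\le Q(x,w)/\lambda$. Hence $W/\lambda\le W'\le W$ for all bids.

Let $n=\min\{N-1,rm\}$. Applying Section III-A to $W'$ gives
$$\sum_iW(0,c_{-i})\ge\sum_iW'(0,c_{-i})\ge(N-1-n)W'(c)\ge\frac{N-1-n}{\lambda}\,W(c).$$
Since $1-1/\lambda\le\ln\lambda$, it follows that
$$D(c)\le\Big(\frac{N\ln\Gamma}{m}+rm\Big)W(c).$$
Substituting the chosen $m$ gives the claim. ∎

## Appendix D: Proofs of Lemma 6 and Theorem 7

**The market.** Write $n=m_1+\dots+m_\rho$ with $\rho\le r$ and $1\le m_k\le m$. Fix $\eta\in(0,1)$ and put $R=(\rho+1)/\eta$. The network is a bundle with tolerance $\eta$ and feeders $0,\dots,\rho$, rooted at the generator.

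- LSE $0$ is on feeder 0 at distance 1, with block size 1.
- For $1\le k\le\rho$ and $1\le t\le m_k$, LSE $(k,t)$ is on feeder $k$ at distance $R^{-t}$, with block size $R^t$.

In the notation of Lemma 5, $Z_0=z_0$ and $Z_k=\sum_tz_{k,t}$. Generation is uniform on $\{0,w_1,\dots,w_m\}$, where $w_s=(\rho+1)R^s$.

For $1\le s\le m$, let $t_k(s)=\min\{s,m_k\}$. Let $g_{k,t}\in\{1,\dots,m\}$ count the levels $s$ with $t_k(s)=t$, and put
$$A=\sum_{s=1}^m\sum_{k=1}^\rho\big(t_k(s)-1\big).$$
The penalties and values per block are
$$b_0=A+\frac n2,\qquad v_0=\frac1{2(m+1)},\qquad b_{k,t}=t,\qquad v_{k,t}=t-\frac{g_{k,t}-1/2}{m+1}.$$
These satisfy $0<v_j<b_j$ for every LSE $j$.

For any permitted values, define $\kappa_j=(m+1)(b_j-v_j)>0$. The welfare $\omega$ of a plan with deliveries $z^s$ at level $s$ satisfies
$$(m+1)\,\omega=\sum_{s=1}^m\sum_jb_jz_j^s-\sum_j\kappa_ju_j. \tag{4}$$
At the stated values, $\kappa_0=(m+1)b_0-\frac12$, and $\kappa_j=g_j-\frac12$ for $j\ne0$.

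**A profitable plan.** Contract one block with every LSE. At level $s$, serve LSE 0 and the LSEs $(k,t_k(s))$ in full, and serve nobody else. Every $Z_k$ equals 1, and the energy used is at most $1+\rho R^s\le w_s$. Since $\sum_{j\ne0}g_j=\rho m$, equation (4) gives
$$(m+1)\,\omega=(mb_0+A+\rho m)-\Big((m+1)b_0-\frac12\Big)-\Big(\rho m-\frac n2\Big)=\frac12.$$
This proves the lower bound on $W(c)$.

**A bound on every plan.** At level $s$, the energy limit gives $\sum_{t>s}z^s_{k,t}\le w_s/R^{s+1}=\eta$. Lemma 5 gives $\sum_tz^s_{k,t}\le z_0^s+\eta$. Put $\tau=t_k(s)$, and note that any LSE $(k,t)$ with $t>\tau$ has $t>s$. Therefore
$$\sum_tt\,z^s_{k,t}\le(\tau-1)\sum_tz^s_{k,t}+z^s_{k,\tau}+(m-\tau+1)\eta\le(\tau-1)z_0^s+z^s_{k,\tau}+m\eta .$$

Let $\zeta_j=\max_sz_j^s$. Then $\zeta_j\le u_j$ and $\zeta_j\le\zeta_0+\eta$. Substituting in (4),
$$(m+1)\,\omega\le(mb_0+A-\kappa_0)\,\zeta_0+\sum_{j\ne0}(g_j-\kappa_j)\,\zeta_j+\rho m^2\eta. \tag{5}$$

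At the stated values, the coefficient of $\zeta_0$ is $-(n-1)/2$, and each of the other $n$ coefficients is $1/2$. There are two ways to set one value to zero:

- If $v_0$ becomes zero, the coefficient of $\zeta_0$ becomes $-n/2$.
- If another $v_j$ becomes zero, its coefficient becomes $g_j-(m+1)b_j<0$.

In both cases, the right side of (5) is at most $(n/2+\rho m^2)\eta$. Taking $\eta$ small proves Lemma 6. ∎

**Proof of Theorem 7.** Take $\rho=1$ and $n=m=N-1$, so that the network is a ring. Choose $\eta$ small enough that $D/W>N-1-\varepsilon$.

The penalties per unit are $\pi_{1,t}=tR^{-t}$ and $\pi_0=m^2/2$. Since $R>2$, they satisfy $\pi_{1,m}<\dots<\pi_{1,1}<\pi_0$. The ratios
$$\frac{c_{1,t}}{\pi_{1,t}}=1-\frac1{2(m+1)t},\qquad \frac{c_0}{\pi_0}=\frac1{m^2(m+1)}$$
strictly decrease along this order.

Now add to $w$ an independent exponential variable with mean $\sigma$. Because $w$ has an atom at zero, the sum has a positive density on $(0,\infty)$. Because $Q$ is Lipschitz, $W$ changes by $O(\sigma)$ uniformly in the bids. The inequalities $W(c)>0$ and $D/W>N-1-\varepsilon$ thus persist for small $\sigma$. ∎

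## Appendix E: Proof of Lemma 8

**Scales.** Fix $\eta\in(0,1)$ and set $q_n=1$. For $j=n,n-1,\dots,0$ in turn, choose $a_j>0$ such that
$$F\big((n+5)a_j\big)\le\eta q_j, \tag{6}$$
and, if $j\ge1$, set $q_{j-1}=F(\eta a_j)>0$. Assumption 1 and the right continuity of $F$ make these choices possible.

For $j<n$, inequality (6) implies $(n+5)a_j<\eta a_{j+1}$. Hence $a_0<\dots<a_n$ and $q_0\le\dots\le q_n$.

**The market.** The network has two rings, each a bundle with tolerance $\eta a_0$. The main ring is rooted at the generator. The side ring is rooted on feeder 1 of the main ring, at distance 1. The auxiliary LSEs are named $\alpha,\beta,\gamma,\delta$.

| LSE | Ring, feeder | Distance | Block size | Penalty per block |
|---|---|---|---|---|
| even $j\in\{1,\dots,n\}$ | main, 1 | $a_0/a_j$ | $a_j$ | $5C/q_j$ |
| odd $j\in\{1,\dots,n\}$ | main, 2 | $a_0/a_j$ | $a_j$ | $5C/q_j$ |
| $\alpha$ | side, 1 | $1$ | $a_0$ | $C$ |
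| $\beta$ | side, 1 | $1/2$ | $2a_0$ | $C$ |
| $\gamma$ | side, 2 | $1$ | $a_0$ | $5C/q_0$ |
| $\delta$ | main, 2 | $1$ | $a_0$ | $5C/q_0$ |

Main LSE $j$ is joined to its feeder by a spur line of capacity $a_j$, so $z_j\le1$. Its penalty per block exceeds 1, so every $v_j\in[0,1]$ is a permitted value.

The side ring draws $a_0(z_\alpha+2z_\beta+z_\gamma)$ from the main ring. By Lemma 5, every feasible delivery satisfies
$$|z_\alpha+z_\beta-z_\gamma|\le\eta, \tag{7}$$
$$\Big|z_\alpha+2z_\beta+z_\gamma-z_\delta+\sum_{k=1}^n(-1)^kz_k\Big|\le\eta. \tag{8}$$
Conversely, the limits in both rings hold when both left sides vanish.

**Lower bound on $W$.** Contract two blocks with $\delta$ and one block with every other LSE. Given $w$, let $j\in\{0,\dots,n\}$ be the largest index with $w\ge(n+5)a_j$. If there is none, deliver nothing. Otherwise, serve $\gamma$, $\delta$ and the main LSEs $1,\dots,j$ in full. In addition, serve $\alpha$ if $j$ is even, and $\beta$ if $j$ is odd.

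The left sides of (7) and (8) vanish, and the energy used is at most $5a_0+ja_j\le w$. So this is a plan.

Together, $\alpha$ and $\beta$ are one block short, or two blocks short when nothing is delivered. By (6), their expected compensation is at most $C(1+\eta)$. Likewise, $\gamma$ and $\delta$ together cost at most $15C\eta$, and each main LSE costs at most $5C\eta$. The empty plan is also available, so
$$W\ge\Big(\sum_jv_j-C\Big)^+-C(5n+16)\eta. \tag{9}$$

**Upper bound on $W$.** Consider any plan, and let $Y_i=\mathbb E[u_i-z_i]$. Its expected compensation is $V=C(\Lambda+5\Pi)$, where
$$\Lambda=Y_\alpha+Y_\beta,\qquad \Pi=\frac{Y_\gamma+Y_\delta}{q_0}+\sum_{k=1}^n\frac{Y_k}{q_k}.$$

Let $I_j$ be the event $\{w\le\eta a_{j+1}\}$ for $0\le j<n$, and let $I_n$ be the sure event. Then $\mathbb P(I_j)=q_j$. We use two facts about these events:

- On $I_j$, the energy limit gives $\sum_{k>j}z_k\le\eta$.
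- Conditional on $I_j$, the expected total shortfall in blocks of $\gamma,\delta,1,\dots,j$ is at most $\Pi$. This holds because shortfalls are nonnegative and $q_j\ge q_k$ for $k\le j$.

Subtracting the expressions in (7) and (8) gives
$$\Big|z_\beta+2z_\gamma-z_\delta+\sum_{k=1}^n(-1)^kz_k\Big|\le2\eta.$$
Put $B_j=\mathbb E[z_\beta\mid I_j]$. Conditioning on $I_j$ and using the two facts, we obtain
$$\Big|B_j+2u_\gamma-u_\delta+\sum_{k\le j}(-1)^ku_k\Big|\le3\eta+2\Pi.$$
Comparing the indices $j$ and $j-1$ yields
$$u_j\le|B_j-B_{j-1}|+6\eta+4\Pi,\qquad 1\le j\le n. \tag{10}$$

Next, (7) gives $z_\beta\ge z_\gamma-u_\alpha-\eta$. Thus every $B_j$ lies in the interval
$$[\,u_\gamma-u_\alpha-\eta-\Pi,\ u_\beta\,].$$
Inequality (7) also gives $z_\alpha+z_\beta\le u_\gamma+\eta$, and hence $\Lambda\ge u_\alpha+u_\beta-u_\gamma-\eta$. The interval therefore has length at most $\Lambda+\Pi+2\eta$. Substituting in (10),
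$$u_j\le\Lambda+5\Pi+8\eta=V/C+8\eta,\qquad 1\le j\le n. \tag{11}$$

In an optimal plan, $M=\max_{1\le j\le n}u_j$ is at most 1. Any excess over one block is never delivered, and its penalty exceeds its value. By (11),
$$W\le M\sum_jv_j-CM+8C\eta\le\Big(\sum_jv_j-C\Big)^++8C\eta.$$
Together with (9), this proves (3) once $C(5n+16)\eta\le\varepsilon$. ∎

## Appendix F: Proof of Theorem 10

Use a market from Lemma 8, and let $S$ be the expected welfare of a self-financing mechanism. Let $\bar u_j(t)$ be the expected contract of main LSE $j$ when $v_j=t$.

The argument of Appendix A applies to expected utilities. It shows that LSE $j$ obtains at least $\int_0^t\bar u_j$ when its value is $t$. Averaging over $t$, its expected utility is at least $\mathbb E[(1-v_j)u_j]$. The generator and the auxiliary LSEs have nonnegative expected utility, so
$$S\ge\mathbb E\sum_j(1-v_j)u_j.$$

For $\theta\in(0,1)$, put $\tilde v_j=v_j-\theta(1-v_j)$. Then
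$$(1-\theta)S\le\mathbb E\Big[\sum_j\tilde v_ju_j-V\Big]\le\mathbb E\Big(\sum_j\tilde v_j^+-C\Big)^++\varepsilon. \tag{12}$$
The last step applies (3) to the values $\tilde v_j^+\in[0,1]$.

*Part 1.* Take $C=n-1$ and $\theta=1-1/n$, and let $T=\sum_j(1-v_j)$. We have
$$\Big(\sum_j\tilde v_j^+-C\Big)^+=\big(1-(1+\theta)T\big)^+.$$
This is immediate if all $\tilde v_j\ge0$, and otherwise both sides vanish. Integration over a simplex gives $\mathbb E(1-\lambda T)^+=\lambda^{-n}/(n+1)!$ for $\lambda\ge1$. Thus (12) and (3) yield
$$S\le\frac{n(2-1/n)^{-n}}{(n+1)!}+n\varepsilon,\qquad \mathbb E[W]\ge\frac1{(n+1)!}-\varepsilon.$$
Bernoulli's inequality gives $(2-1/n)^n>2^{n-1}$ for $n\ge2$. The claim follows for small $\varepsilon$.

*Part 2.* Take $C=5n/12$ and $\theta=1/2$. By (3), $\mathbb E[W]\ge n/12-\varepsilon$. The variables $\tilde v_j^+=(3v_j-1)^+/2$ are independent, lie in $[0,1]$, and have mean $1/3$.

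Hoeffding's inequality [16] states that a sum of $n$ independent $[0,1]$ variables exceeds its mean by $t\ge0$ with probability at most $e^{-2t^2/n}$. Hence
$$\mathbb E\Big(\sum_j\tilde v_j^+-C\Big)^+\le\int_{n/12}^\infty e^{-2t^2/n}\,dt\le\int_{n/12}^\infty\frac{12t}{n}\,e^{-2t^2/n}\,dt=3e^{-n/72}.$$
By (12), $S\le6e^{-n/72}+2\varepsilon$. Both assertions follow for small $\varepsilon$. ∎
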